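# Optimal Ratings in Binary-Action Persuasion with Multidimensional Ambiguous Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sender wants Receiver to accept a proposal but does not know how he values the states, which may have any dimension. His utility function lies in a compact convex set, and she has maxmin preferences over a closed convex family of distributions on that set. I assume that the family is closed under mean-preserving contractions, as it is when she knows the mean utility or upper bounds on its dispersion. For every prior, a rating is optimal: Sender announces one uniformly distributed score, each type accepts the scores above his own cutoff, and these acceptances alone deliver the maxmin value. Rounding the score to $n$ grades loses at most $1/n$, whatever the dimension. Under a condition that makes ties irrelevant, the worst-case distribution is also one-dimensional, and so is an equilibrium between two opposed senders with independent states. With finitely many states, a polytope of types and a known interior mean, an $\varepsilon$-optimal signal can be computed in time polynomial in the input and $1/\varepsilon$, although the Bayesian problem is NP-hard to approximate.

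*JEL Classification:* C72, D81, D82, D83

## 1. Introduction

Consider a transit agency that seeks public support for a rail line. It can commission a study of the line's cost, speed, noise and effect on rents. Residents weigh these attributes differently, and good news for a homeowner may be bad news for a tenant. The agency knows what the average resident wants, but not how tastes are distributed. Must it publish a detailed report with something for each constituency, or can a single number do as well? How much does it lose by publishing only a letter grade?

Sapiro-Gheiler (2024) studies a version of this problem in which the state is a number and Receivers differ only in a threshold with a known mean. He finds that, for several classes of priors, a maxmin Sender should linearize the distribution of posterior means. In his model all types rank Sender's messages in the same way. With multidimensional preferences there is no common ranking, and a Sender who knows the type distribution faces a hard problem. She may need very many messages, and approximating her value is NP-hard (Dughmi and Xu 2017).

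I show that ambiguity removes this difficulty. The state space is any compact metric space, and Receiver's utility from accepting lies in any compact convex set of continuous functions. Sender's set of type distributions is closed, convex and closed under mean-preserving contractions. The last condition says that she cannot rule out a more homogeneous population than one she considers possible. There are three main results.

1. **A rating is optimal (Theorem 1).** Any signal can be garbled into a uniformly distributed score without lowering its guarantee, even if each type is counted as accepting only above a cutoff. Reporting $n$ equally likely grades costs at most $1/n$. This bound is sharp up to a factor of two.
2. **The worst case is ordered as well (Theorem 2).** Suppose Sender cannot rule out types who strictly prefer to reject in every state. Then her game against Nature has a saddle point in which each side draws a score and the higher score, after rescaling, wins. This also gives one-dimensional equilibria for two opposed senders with independent multidimensional states, under full-support priors, a nondegeneracy condition and suitable tie-breaking.
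3. **The maxmin problem is tractable (Theorem 3).** With finitely many states, a polytope of types and a known interior mean, it has a fully polynomial additive approximation scheme.

Two known-mean models illustrate the results. With unknown weights on several attributes, the optimal score guarantees a linear lower bound on the posterior mean of every attribute, with a common slope (Proposition 2). With finitely many states and unknown nonnegative costs in each, the value and an optimal rating are explicit up to one scalar (Proposition 3).

The main argument has two steps. First, Nature's freedom to average types lets me bound each type's probability of rejection by a convex function, at arbitrarily small cost in the guarantee. Second, I sort messages into grades, with each grade assigned to a sublevel set of that function. A greedy rule can satisfy one chosen type per grade. Because the sublevel sets are convex, the minimax theorem then gives a single sorting that satisfies all of their types.

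## 2. Related Literature

The closest work is Sapiro-Gheiler (2024), which builds on Kamenica and Gentzkow (2011). From it I take the known-mean model, the use of concavification in Nature's problem, and the link to competitive persuasion. That paper suggests that maxmin persuasion could be used to solve richer competitive games, and Theorem 2 does so. Cutoff descriptions of optimal disclosure also appear in Kolotilin et al. (2017) and Guo and Shmaya (2019), where types are ordered by assumption. Here the order is part of the solution.

Hu and Weng (2021), Kosterina (2022) and Dworczak and Pavan (2022) study ambiguity about Receiver's beliefs or information. Babichenko et al. (2022) allow unknown state-dependent utilities under a regret criterion. They obtain randomized threshold policies when all types rank states alike, and show that without such a ranking regret tends to one as the number of states grows. Gradwohl, Hu and Smorodinsky (2026) ask when vanishing ambiguity about utilities is harmless. Agrawal, Feng and Tang (2026) give approximation guarantees for quantile partitions of a scalar quality. I know of no earlier characterization of maxmin signals for general multidimensional preferences. The conclusion parallels Carroll (2017), where robustness makes multidimensional screening simple.

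Lotto games and competitive disclosure are usually solved with scalar realizations (Myerson 1993; Boleslavsky and Cotton 2015; Hart 2016; Au and Kawai 2020). Koessler, Laclau and Tomala (2022) prove general existence results for designers who control independent states. An earlier reduction of a multidimensional game to a scalar one is the portfolio game of Bell and Cover (1988), which relies on the log-optimal portfolio. Finally, the single-cutoff case of my sorting lemma is close to the comparison of halfspace depth and zonoid depth in Koshevoy and Mosler (1997).

## 3. Model

### 3.1 Setup and Preferences

The state $\omega$ lies in a compact metric space $\Omega$ and has common prior $F$. Receiver (he) has a private type $r$, independent of the state, in a compact convex subset $K$ of a normed space. He accepts ($a=1$) or rejects ($a=0$). His payoff and that of Sender (she) are
$$u_R=a\,u(\omega,r),\qquad u_S=a,$$
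where $u$ is continuous, and affine in $r$. For example, $K$ may be any compact convex set of continuous functions on $\Omega$, with $u(\omega,r)=r(\omega)$.

Sender commits to a public signal. At a posterior $q\in\Delta(\Omega)$, Receiver accepts if $u(q,r)=\int u(\omega,r)\,dq(\omega)$ is nonnegative. I identify a signal with its distribution of posteriors, an element $G$ of the set $\mathcal G$ of distributions on $\Delta(\Omega)$ with mean $F$. Spaces of distributions carry the weak topology. Under the bounded-Lipschitz norm, $\Delta(\Omega)$ is itself a compact convex subset of a normed space.

### 3.2 The Maxmin Persuasion Problem

Sender considers a set $\mathcal T\subseteq\Delta(K)$ of type distributions. Call $T'$ a *mean-preserving contraction* (MPC) of $T$ if $\int\psi\,dT'\le\int\psi\,dT$ for every continuous convex $\psi$.

**Assumption 1.** $\mathcal T$ is nonempty, convex and closed, and contains every MPC of each of its elements.

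The assumption holds in each of the following cases, and for any nonempty intersection of them.

- Sender knows only $K$.
- She knows the mean type $r^*$.
- She knows upper bounds on the expectations of continuous convex functions of $r$, such as the squared distance from a benchmark.
- She knows the distribution $H$ of true tastes, but not how much Receiver has learned about his own. Then $\mathcal T$ is the set of MPCs of $H$.

For a bounded Borel function $f$ on $K$, let
$$h(f)=\sup_{T\in\mathcal T}\int f\,dT.$$
Type $r$ rejects with probability $R_G(r)=G\{q:u(q,r)<0\}$. The *guarantee* of $G$ and Sender's maxmin value are
$$W(G)=1-h(R_G),\qquad V=\max_{G\in\mathcal G}W(G).\tag{1}$$
The maximum is attained (Appendix A3). I write $W^-(G)$ for the guarantee when an indifferent Receiver rejects.

### 3.3 MPC Games

Suppose two senders control information about independent states $\omega\sim F$ and $\omega'\sim F'$ in compact metric spaces $\Omega$ and $\Omega'$. They choose signals simultaneously, and each wants to win a judge's verdict. The first wins if the posterior expectation of a continuous function $u(\omega,\omega')$ is positive, and the second wins if it is negative.

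This is the game between Sender and Nature with $K=\Delta(\Omega')$ and known mean $r^*=F'$. With real states and $u=\omega-\omega'$, it is a two-player *MPC game* in the terminology of Sapiro-Gheiler (2024). A general $u$ allows cycles in which evidence defeats which.

## 4. The General Setting

### 4.1 Optimal Ratings

A *rating* is a signal whose message is a score $s$, uniformly distributed on $[0,1]$. Let $q_s$ be the posterior after $s$. The *cutoff* of type $r$ is
$$c(r)=\min\{z\in[0,1]: u(q_s,r)\ge0\text{ for almost every }s>z\}.\tag{2}$$
Type $r$ accepts with probability at least $1-c(r)$. So the rating guarantees at least $1-h(c)$, which I call its *cutoff guarantee*.

Any signal can be encoded as a uniform score, but an arbitrary encoding scatters each type's acceptances over $[0,1]$. The cutoff guarantee ignores all acceptances below the cutoff. It is what Sender obtains from announcements of the form "accept if $c(r)<s$," whose audiences are nested.

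**Theorem 1.** *Let Assumption 1 hold.*

*(a) Every signal $G$ can be garbled into a rating whose cutoff guarantee is at least $W(G)$. In particular, some rating is optimal and has cutoff guarantee $V$.*

*(b) For that rating and every $n$, reporting only which of $n$ equal intervals contains the score guarantees at least $V-1/n$.*

*Proof.* See Appendix A3.

Thus twenty grades come within five percentage points of the optimum in every problem covered by the theorem. If Sender knows only $K$, then $h(c)=\sup_r c(r)$. Pooling the scores above $1-V$ then gives an optimal pass–fail test.

### 4.2 Nature's Strategy and MPC Games

Call a type *hostile* if $u(\omega,r)<0$ in every state.

**Assumption 2.** Some $T\in\mathcal T$ gives positive probability to hostile types.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Then $W^-(G)=W(G)$ for every signal. When ties are broken against Sender, her game against Nature has a saddle point of the following form. Sender uses a rating $(q_s)$, and Nature chooses type $r_t$, where $t$ is uniform on $[0,1]$. For a nondecreasing function $\tau$ and almost every $(s,t)$,*
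$$r_t\text{ accepts at }q_s\iff t<\tau(s).$$
*If $\Omega$ is finite and $F$ has full support, the saddle point can be chosen so that $\tau(s)=\mathbb E[\phi(\omega)\mid s]$ almost everywhere, for some $\phi:\Omega\to\mathbb R_+$.*

*Proof.* See Appendix A4.

In the finite case, equilibrium play therefore looks like a scalar persuasion problem. The state is the index $\phi(\omega)$, and Receiver compares its posterior mean with a uniform threshold.

For the two-sender game, let $\operatorname{val}(u)=\max_{q\in\Delta(\Omega)}\min_{q'\in\Delta(\Omega')}u(q,q')$. Its sign says who would win if both senders could choose the judge's beliefs freely.

**Corollary 1.** *In the game of Section 3.3, let both priors have full support and let $\operatorname{val}(u)\neq0$. Break ties for the first sender if $\operatorname{val}(u)>0$, and for the second otherwise. There is an equilibrium in which the senders use ratings with scores $s$ and $t$ and, almost surely, the first wins exactly when $t<\tau(s)$, for a nondecreasing $\tau$.*

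*Proof.* See Appendix A4.

The binary-state model of Sapiro-Gheiler (2024), where tie-breaking can change the value, has $\operatorname{val}(u)=0$.

### 4.3 Limits of the Results

**The rate $1/n$ cannot be improved.** Let $\omega$ be uniform on $\{0,1\}$, with $u=\omega-r$, $K=[0,2]$ and known mean $1/2$. Uniformly distributed posteriors guarantee $1/2$. Now take a signal with at most $n$ posteriors, whose probabilities are $p_k$. Nature can copy its distribution. Assumption 2 holds, so
$$W(G)=W^-(G)\le\frac12\Big(1-\sum_kp_k^2\Big)\le\frac12-\frac1{2n}.$$

**Closure under MPCs cannot be dropped.** Take $d$ equally likely states. Suppose Sender knows that, independently across states, Receiver's utility is $-2d$ with probability $\varepsilon$ and $1$ otherwise. Full disclosure earns $1-\varepsilon$.

A message of probability $p$ puts posterior mass at most $1/(pd)$ on each state. The states with posterior mass at least $1/(2d)$ carry at least half the total, so there are at least $pd/2$ of them. Receiver rejects if any of them has utility $-2d$. The message therefore earns at most $pe^{-\varepsilon pd/2}\le1/(\varepsilon d)$, and $n$ messages earn at most $n/(\varepsilon d)$.

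Rounding a score to $n$ grades now shows that every cutoff guarantee is at most $1/n+n/(\varepsilon d)$, for every $n$. Taking $n$ near $\sqrt d$, this bound tends to zero as $d$ grows.

## 5. The Known-Mean Setting

In this section, $\mathcal T$ consists of all type distributions with mean $r^*$.

### 5.1 Linear Cutoffs

**Proposition 1.** *Let $K$ be finite-dimensional, with $r^*$ in its relative interior. There are an optimal rating and an affine function $\psi$ such that $c\le\psi$ on $K$ and $V=1-\psi(r^*)$.*

*Proof.* See Appendix B1.

Each type $r$ is willing to accept when the score exceeds $\psi(r)$. The resulting lower bound on Sender's payoff is the same for every distribution in $\mathcal T$.

### 5.2 Many Attributes

Let $\Omega\subseteq[0,1]^d$. A type is $r=(\theta,\rho)$, where $\theta$ is a vector of nonnegative weights summing to one and $\rho\in[0,1]$ is a threshold. Utility is $u=\theta\cdot\omega-\rho$. The case $d=1$ is the model of Sapiro-Gheiler (2024), and here I use his tie-breaking rule.

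**Proposition 2.** *Let the known means satisfy $\theta_i^*>0$ for all $i$ and $\rho^*\in(0,1)$, and break ties against Sender. For every prior, her maxmin utility is the maximum of*
$$1-b\cdot\theta^*-\beta\rho^*$$
*over $b\in\mathbb R^d_+$, $\beta\ge0$ and ratings satisfying*
$$b_i+\beta\,\mathbb E[\omega_i\mid s]\ge s\qquad\text{for all }i\text{ and almost every }s.\tag{3}$$
*The maximum is attained, and every maximizing rating is optimal.*

*Proof.* See Appendix B1.

Condition (3) is the multidimensional form of linearizing the prior. When Sender's utility is positive, $\beta>0$, and a higher score raises the guaranteed level of every attribute at the same rate $1/\beta$. This holds even if the attributes are negatively correlated.

### 5.3 State-Dependent Costs

Let $\Omega=\{1,\dots,d\}$. Accepting yields a benefit of one and an unknown cost $r_i\ge0$ in state $i$, so $u(i,r)=1-r_i$. Types may rank the states in any order. Here $K=\mathbb R^d_+$ is unbounded, so I prove the result directly.

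Order the states so that $r_1^*\ge\dots\ge r_d^*>0$. Set $r^*_{d+1}=0$, $F_0=0$ and $F_i=F(\{1,\dots,i\})$. For $b\in[0,1)$, the function
$$\Phi_b(z)=b+z+z\ln\frac{1-b}{z},\qquad \Phi_b(0)=b,$$
is an increasing bijection from $[0,1-b]$ to $[b,1]$. Let $Z_i(b)=\Phi_b^{-1}(\max\{F_i,b\})$, and let $Z_i(1)=0$.

**Proposition 3.** *For every prior,*
$$V=\max_{b\in[0,1]}\Big\{1-b-\sum_{i=1}^d(r_i^*-r^*_{i+1})Z_i(b)\Big\}.$$
*If $b<1$ attains the maximum, the following rating is optimal. In state $i$, draw $\chi$ uniformly from $(F_{i-1},F_i]$. If $\chi\le b$, announce $s=\chi$. Otherwise draw $\ln(s-b)$ uniformly between $\ln\Phi_b^{-1}(\chi)$ and $\ln(1-b)$.*

*Proof.* See Appendix B2.

Sender gives up on a mass $b$ of the states with the highest expected costs. Each remaining quantile receives a floor and a random score above that floor. Given the prior, the rule depends on expected costs only through their ranking and the number $b$.

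### 5.4 Computation

**Theorem 3.** *Let $\Omega$ be finite. Let $K$ be a bounded polytope given by affine inequalities, all strict at the known mean $r^*$. Suppose these inequalities, $r^*$, $F$ and the affine functions $u(\omega,\cdot)$ are given by rational data. A deterministic algorithm computes a signal with guarantee at least $V-\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* See Appendix B3.

The number of states and the dimension of $K$ are part of the input, and Receiver's incentives hold exactly. The theorem also covers the game of Section 3.3 with finite state spaces and full-support priors, with ties favoring the sender whose signal is computed.

By contrast, a known type distribution gives the public persuasion problem of Dughmi and Xu (2017). They show that it has no constant-factor approximation and no additive polynomial-time approximation scheme unless P = NP.

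## 6. Extensions

### 6.1 Flexible Mean Receiver Types

Sapiro-Gheiler (2024) also lets Nature pay to move the mean type. More generally, let Nature pay $\kappa(T)$, where $\kappa:\mathcal T\to\mathbb R_+$ is convex, lower semicontinuous, and does not increase under MPCs. A continuous convex cost of the mean is an example. Redefine
$$h(f)=\sup_{T\in\mathcal T}\Big\{\int f\,dT-\kappa(T)\Big\}.$$
Theorem 1 continues to hold. In the proof of Lemma 3, subtract $\kappa(T)$ from $L$. The maxmin side still equals $h(R)$, because replacing $T$ by its contraction $T'$ does not raise the cost. The other steps are unchanged.

### 6.2 State-Dependent Stakes and Different Priors

Let Sender earn $a\,w(\omega)$, where $w$ is continuous and positive with $\int w\,dF=1$. Let Receiver's prior have a continuous positive density $\ell$ with respect to $F$. Every experiment yields the same actions and the same Sender payoff as in the baseline model with common prior $w\,dF$ and utility $u\ell/w$. This is a change of prior in the manner of Alonso and Câmara (2016). Theorems 1 and 2 therefore apply, with the score uniform under the reweighted prior.

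## 7. Conclusion

When Receivers disagree about what is good news, a Sender who knows their distribution can benefit from elaborate disclosure. In binary-action problems, if her ambiguity is convex and closed under mean-preserving contractions, one score achieves her maxmin value and a few grades come close.

I have not shown that every optimal signal is a rating. The sorting argument also relies on two actions, so that both the beliefs a type accepts and the types who reject a belief form convex sets. Whether a dimension-free bound on the number of messages holds with three or more actions remains open.

## Appendix A: Omitted Proofs for Section 4

I use the following form of the minimax theorem of Fan (1953). Let $A$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $B$ be a nonempty convex set. If $L:A\times B\to\mathbb R$ is concave and upper semicontinuous in its first argument and convex in its second, then
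$$\max_A\inf_BL=\inf_B\max_AL.$$

The arguments must apply to both players. So let $X$ be any compact convex subset of a normed space, let $u:X\times K\to\mathbb R$ be continuous and affine in each argument, and let $G\in\Delta(X)$.

A *scoring* of $G$ is a joint law of $(q,s)$ with $q\sim G$ and $s$ uniform on $[0,1]$. Put $q_s=\mathbb E[q\mid s]\in X$, so that $u(q_s,r)=\mathbb E[u(q,r)\mid s]$, and define $c$ by (2). The function $c$ is Borel, since $c(r)\le z$ exactly when $\int_z^1\mathbf 1\{u(q_s,r)<0\}\,ds=0$. When $X=\Delta(\Omega)$, drawing $s$ given $q$ and announcing only $s$ garbles $G$ into a rating with posteriors $q_s$.

### A1: Sorting Messages

**Lemma 1.** *Let $K_1,\dots,K_n\subseteq K$ be convex, possibly empty, and suppose $R_G(r)\le(k-1)/n$ for all $r\in K_k$. Some scoring of $G$ satisfies $u(q_s,r)\ge0$ whenever $r\in K_k$ and $s\in((k-1)/n,k/n]$.*

*Proof.* Let $J=\{k:K_k\neq\emptyset\}$. If $J$ is empty, there is nothing to prove. Define
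$$\Sigma=\Big\{\sigma\in L^2(G)^n:\ \sigma_k\ge0,\ \sum_k\sigma_k=1,\ \int\sigma_k\,dG=\frac1n\Big\}.$$
This set is nonempty, convex and weakly compact.

Let $Y$ be the set of tuples $y=(\lambda_k\,u(\cdot,r_k))_{k\in J}$, where $\lambda$ is a probability vector on $J$ and $r_k\in K_k$. Since $u$ is affine in $r$ and each $K_k$ is convex, $Y$ is convex. Put
$$L(\sigma,y)=\sum_{k\in J}\int y_k\sigma_k\,dG.$$
This is bilinear, and weakly continuous in $\sigma$.

Fix $y$ and its types $r_k$. Let $A_k=\{q:u(q,r_k)\ge0\}$ for $k\in J$, and $A_k=X$ otherwise. I construct $\sigma_n,\sigma_{n-1},\dots,\sigma_1$ in that order. At step $k$, the unassigned fraction $f_k=1-\sum_{j>k}\sigma_j$ is nonnegative and satisfies
$$\int_{A_k}f_k\,dG\ \ge\ \frac{n-k+1}{n}-\frac{n-k}{n}=\frac1n.$$
Scale $f_k\mathbf 1_{A_k}$ down to have integral $1/n$, and call the result $\sigma_k$. At the end, $\sum_k\sigma_k$ is at most one and has integral one, so $\sigma\in\Sigma$. Each $\sigma_k$ vanishes outside $A_k$, so $L(\sigma,y)\ge0$.

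By the minimax theorem, a single $\sigma\in\Sigma$ has $L(\sigma,y)\ge0$ for all $y\in Y$. Putting all of $\lambda$ on $k$ gives $\int u(q,r)\sigma_k(q)\,dG\ge0$ for every $r\in K_k$. Given $q$, draw $k$ with probability $\sigma_k(q)$, and then draw $s$ uniformly from $((k-1)/n,k/n]$. This is the required scoring. ∎

**Lemma 2.** *For each $n$, let $\psi_n:K\to\mathbb R$ be convex, with $\psi_n(r)\ge G\{q:u(q,r)<-1/n\}$ for all $r$. There are a scoring of $G$ and a subsequence $(n_j)$ such that $c(r)\le\liminf_j\psi_{n_j}(r)$ for every $r$. In particular, if $\psi\ge R_G$ is convex, some scoring has $c\le\psi$.*

*Proof.* Apply Lemma 1 to $u+1/n$ and the sets $K_k=\{\psi_n\le(k-1)/n\}$, and call the scoring $P_n$. If $s>\psi_n(r)+1/n$ lies in the $k$th interval, then $r\in K_k$. Hence
$$\int\big(u(q,r)+1/n\big)f(s)\,dP_n\ge0\tag{4}$$
for every continuous $f\ge0$ that vanishes at all $s\le\psi_n(r)+1/n$.

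Since $X\times[0,1]$ is a compact metric space, a subsequence $P_{n_j}$ converges to a law $P$. It has the same marginals, so it is a scoring.

Fix $r$ and any $z<1$ with $z>\liminf_j\psi_{n_j}(r)$. If $f\ge0$ is continuous and vanishes on $[0,z]$, then (4) holds for infinitely many $n_j$. Taking limits gives $\int_0^1u(q_s,r)f(s)\,ds\ge0$ under $P$. Thus $u(q_s,r)\ge0$ for almost every $s>z$, and $c(r)\le z$. For the last claim, take $\psi_n=\psi$. ∎

### A2: Bounding the Probability of Rejection

**Lemma 3.** *Let Assumption 1 hold, and let $R:K\to[0,1]$ be upper semicontinuous. Then*
$$h(R)=\inf\{h(\psi):\psi\ge R,\ \psi\text{ continuous and convex}\}.$$

*Proof.* For $(T,T')\in\mathcal T\times\Delta(K)$ and continuous convex $\psi$, set
$$L\big((T,T'),\psi\big)=\int\psi\,dT+\int(R-\psi)\,dT'.$$
The minimax theorem applies. The infimum over $\psi$ is $\int R\,dT'$ if $T'$ is an MPC of $T$, and $-\infty$ otherwise. By Assumption 1, the maxmin side is therefore $h(R)$.

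The other side is $\inf_\psi\{h(\psi)+\max_K(R-\psi)\}$. Adding the constant $\max_K(R-\psi)$ to $\psi$ produces a convex majorant of $R$ whose value under $h$ is the expression in braces. So there are majorants with values arbitrarily close to $h(R)$. No majorant has a smaller value. ∎

The next lemma is the usual concavification argument.

**Lemma 4.** *Let $K$ be a finite-dimensional convex set, not necessarily compact. Let $\mathcal T$ consist of all distributions with a given mean $r^*$ in the relative interior of $K$. Every Borel $R:K\to[0,1]$ has an affine majorant $\psi$ with $\psi(r^*)=h(R)$.*

*Proof.* Let $\bar R(r)$ be the supremum of $\int R\,dT$ over finitely supported $T$ with mean $r$. Then $\bar R$ is bounded and concave, and $\bar R\ge R$. It has a supporting affine function $\psi\ge\bar R$ at $r^*$. Thus $h(R)\le\psi(r^*)=\bar R(r^*)\le h(R)$. ∎

### A3: Proof of Theorem 1

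For a closed set $C\subseteq X\times K$, the map $(G,T)\mapsto(G\otimes T)(C)$ is upper semicontinuous by the portmanteau theorem. Taking $C=\{u\ge0\}$ shows that $W$ is an infimum of upper semicontinuous functions. It therefore attains its maximum on the compact set $\mathcal G$.

*Part (a).* I prove, for general $X$, that every $G$ has a scoring with
$$h(c)\le h(R_G).\tag{5}$$
The function $R_n(r)=G\{q:u(q,r)\le-1/n\}$ is upper semicontinuous and at most $R_G$. By Lemma 3, it has a continuous convex majorant $\psi_n$ with $h(\psi_n)\le h(R_G)+1/n$. Take the scoring from Lemma 2. Since $\psi_n\ge0$, Fatou's lemma gives, for every $T\in\mathcal T$,
$$\int c\,dT\le\liminf_j\int\psi_{n_j}\,dT\le h(R_G).$$
This proves (5). Applied to an optimal $G$, it gives a rating with cutoff guarantee at least $V$. No cutoff guarantee exceeds $V$.

*Part (b).* Type $r$ accepts each grade whose interval lies in $[c(r),1]$, since its posterior is an average of posteriors he accepts. He therefore rejects with probability at most $c(r)+1/n$. The guarantee is at least $1-h(c)-1/n=V-1/n$. ∎

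### A4: Proofs of Theorem 2 and Corollary 1

*Step 1: Nature can break ties.* Let $T^0\in\mathcal T$ give probability $\lambda>0$ to the set $N$ of hostile types. The mean $r^0$ of $T^0(\cdot\mid N)$ is hostile. Fix $T\in\mathcal T$ and $\varepsilon\in(0,1)$, and put
$$M=1-\varepsilon+\varepsilon\lambda,\qquad\delta=\varepsilon\lambda/M,\qquad r^\delta=(1-\delta)r+\delta r^0.$$
Let $T^\delta$ be the law of $r^\delta$ when $r\sim T$.

In the mixture $(1-\varepsilon)T+\varepsilon T^0$, replace the part $(1-\varepsilon)T+\varepsilon\lambda T^0(\cdot\mid N)$ by $MT^\delta$. By Jensen's inequality this is an MPC. The result $T'$ thus lies in $\mathcal T$, and $T'\ge(1-\varepsilon)T^\delta$. For every bounded Borel $f\ge0$, it follows that
$$(1-\varepsilon)\int f(r^\delta)\,dT(r)\le h(f).\tag{6}$$

If $u(q,r)\le0$, then $u(q,r^\delta)<0$. So $G\{q:u(q,r)\le0\}\le R_G(r^\delta)$. Applying (6) and letting $\varepsilon\to0$ gives $W^-(G)\ge W(G)$. The reverse inequality is immediate.

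Take the optimal rating of Theorem 1, and define $c^+$ as in (2) with $u(q_s,r)>0$ in place of $u(q_s,r)\ge0$. The same implication gives $c^+(r)\le c(r^\delta)$. By (6), $h(c^+)\le h(c)=1-V$. Thus this rating secures $V$ with ties against Sender.

*Step 2: sorting Nature's types.* The payoff $\Pi(G,T)=(G\otimes T)\{u>0\}$ is affine in each argument and lower semicontinuous in $T$. By the minimax theorem and Step 1, some $T^*\in\mathcal T$ has $\sup_G\Pi(G,T^*)=V$.

The set $\mathcal G$ satisfies Assumption 1 on $\Delta(\Omega)$. Exchange the two spaces, and apply (5) to the function $-u$, the distribution $T^*$ and the ambiguity set $\mathcal G$. This gives types $r_t=\mathbb E[r\mid t]$ and a cutoff function $\hat c$ on $\Delta(\Omega)$ such that
$$u(q,r_t)\le0\ \text{ for almost every }t>\hat c(q),\qquad\int\hat c\,dG\le V\ \text{ for all }G\in\mathcal G.\tag{7}$$
The law of $r_t$ is an MPC of $T^*$, so it lies in $\mathcal T$. By (7) it holds Sender to $V$. Together with her rating, it forms a saddle point.

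*Step 3: comparing scores.* Consider the subsets
$$A=\{(s,t):s>c^+(r_t)\},\qquad B=\{(s,t):t>\hat c(q_s)\}$$
of the unit square. Their areas are at least $V$ and $1-V$. By Fubini's theorem, Receiver accepts almost everywhere on $A$ and rejects almost everywhere on $B$. So they partition the square up to a null set, and their areas are exactly $V$ and $1-V$.

Let $\tau(s)$ be the measure of $\{t:c^+(r_t)<s\}$. This function is nondecreasing. Comparing the sections of $A$ and $B$ gives $\tau(s)=\hat c(q_s)$ for almost every $s$. Hence, almost everywhere, Receiver accepts exactly when $t<\tau(s)$.

*Step 4: finite states.* Let $\Omega$ be finite and let $F$ have full support. Lemma 4, applied on $\Delta(\Omega)$, gives a vector $\phi$ with
$$\phi\cdot q\ge T^*\{r:u(q,r)>0\}\ \text{ for all }q,\qquad\phi\cdot F=V.$$
In particular, $\phi\ge0$. By Lemma 2, the scoring in Step 2 can be chosen with $\hat c(q)\le\phi\cdot q$. Both $\hat c(q_s)$ and $\phi\cdot q_s$ integrate to $V$, so they agree almost everywhere. This proves Theorem 2. ∎

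*Proof of Corollary 1.* Suppose $\operatorname{val}(u)<0$. By the minimax theorem, some belief in $\Delta(\Omega')$ is hostile. Hostile beliefs form an open set. Beliefs with bounded density with respect to $F'$ are dense, because $F'$ has full support. So some hostile belief $r^0$ satisfies $\lambda r^0\le F'$ for some $\lambda\in(0,1)$.

Splitting $F'$ into $r^0$ and $(F'-\lambda r^0)/(1-\lambda)$ verifies Assumption 2. Theorem 2 applies, and $(r_t)$ is a rating for the second sender. If $\operatorname{val}(u)>0$, exchange the senders and take a generalized inverse of $\tau$. ∎

## Appendix B: Omitted Proofs for Section 5

### B1: Linear Cutoffs and Many Attributes

*Proof of Proposition 1.* For an optimal $G$, Lemma 4 gives an affine $\psi\ge R_G$ with $\psi(r^*)=1-V$. Lemma 2 gives a rating with $c\le\psi$. Its guarantee is at least $1-\psi(r^*)=V$. ∎

*Proof of Proposition 2.* Write $m_i(s)=\mathbb E[\omega_i\mid s]$. Suppose (3) holds. For almost every $s>b\cdot\theta+\beta\rho$,
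$$\beta\,\theta\cdot m(s)\ge s-b\cdot\theta>\beta\rho.$$
So type $(\theta,\rho)$ strictly prefers to accept, and the rating guarantees at least $1-b\cdot\theta^*-\beta\rho^*$.

Conversely, fix a signal $G$. Every affine function on $K$ has the form $\psi(\theta,\rho)=b\cdot\theta+\beta\rho$. By Lemma 4, one such function dominates $G\{q:u(q,r)\le0\}$ and satisfies $W^-(G)=1-\psi(r^*)$.

Let $e_i$ be the $i$th unit vector. Evaluating $\psi$ at $(e_i,0)$ gives $b_i\ge0$. Type $(e_i,1)$ never strictly prefers to accept, so $b_i+\beta\ge1$. If $\beta\le0$, then $\psi\ge1$ on $K$ and $W^-(G)=0$. The feasible choice $b=(1,\dots,1)$, $\beta=0$ matches this value.

If $\beta>0$, Lemma 2 gives a rating with $c\le\psi$. For almost every $s$, we then have $m_i(s)\ge\rho$ for all $i$ and all rational $\rho\in[0,1]$ with $b_i+\beta\rho<s$. Since $m_i(s)\ge0$ and $(s-b_i)/\beta\le1$, this implies (3).

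For attainment, restrict to nonnegative objective values, which confines $(b,\beta)$ to a compact set. The joint laws of $(\omega,s)$ with the required marginals also form a compact set. Condition (3) is closed, because it says that $\mathbb E[(b_i+\beta\omega_i-s)f(s)]\ge0$ for every $i$ and every continuous $f\ge0$. ∎

### B2: Proof of Proposition 3

The objective is continuous in $b$, including at $b=1$ because $0\le Z_i(b)\le1-b$. So its maximum exists and is nonnegative.

*Upper bound.* Fix $G$. Lemma 4 gives $b$ and $\gamma$ with $R_G(r)\le b+\gamma\cdot r$ on $\mathbb R^d_+$ and $W(G)=1-b-\gamma\cdot r^*$. Since $R_G\ge0$, both $b$ and $\gamma$ are nonnegative. If $b\ge1$, then $W(G)\le0$, so assume $b<1$.

Let $E=\{1,\dots,i\}$ and $\Gamma_i=\gamma_1+\dots+\gamma_i$. For $x>0$, type $\mathbf 1_E/x$ rejects exactly when $q(E)>x$. Hence
$$F_i=\int_0^1G\{q:q(E)>x\}\,dx\le\int_0^1\min\Big\{1,b+\frac{\Gamma_i}x\Big\}\,dx=\Phi_b\big(\min\{\Gamma_i,1-b\}\big).$$
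It follows that $\Gamma_i\ge Z_i(b)$. Summation by parts gives
$$\gamma\cdot r^*=\sum_i(r_i^*-r^*_{i+1})\Gamma_i\ge\sum_i(r_i^*-r^*_{i+1})Z_i(b).$$

*Lower bound.* The value zero at $b=1$ is guaranteed by any signal. For $b<1$, consider the stated rating. On the event $\chi>b$, put $z=\Phi_b^{-1}(\chi)$ and $x=s-b$. On this event $z$ has density $\Phi_b'(z)=\ln((1-b)/z)$. Given $z$, the variable $x$ has density $1/[x\ln((1-b)/z)]$ on $(z,1-b)$. Their joint density is therefore $1/x$ on $0<z<x<1-b$.

Integrating out $z$ shows that $s$ has density one on $(b,1)$, as it does on $(0,b)$. Given $s>b$, the variable $z$ is uniform on $(0,x)$.

State $i$ corresponds to $z\in(Z_{i-1}(b),Z_i(b)]$, where $Z_0(b)=0$. With $\gamma_i=Z_i(b)-Z_{i-1}(b)$, this gives $q_s(i)\le\gamma_i/x$. If $s>b+\gamma\cdot r$, then $q_s\cdot r\le\gamma\cdot r/x<1$, and type $r$ accepts. The guarantee is at least $1-b-\gamma\cdot r^*$, which is the stated objective. ∎

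### B3: Proof of Theorem 3

Write $K=\{r:g_j(r)\ge0,\ j=1,\dots,m\}$. Include the constant function $1$ among the $g_j$, and normalize so that $g_j(r^*)=1$. For a nonnegative vector, let $|\cdot|$ denote the sum of its entries. For $y\in\mathbb R_+^m$, put $\psi_y=\sum_jy_jg_j$, so that $\psi_y(r^*)=|y|$.

Let $G^*$ be optimal. By Farkas' lemma, every nonnegative affine function on $K$ is some $\psi_y$. Lemma 4 thus gives $y^*\ge0$ with
$$R_{G^*}\le\psi_{y^*},\qquad|y^*|=1-V.$$
The algorithm searches for $y^*$. Assume $\varepsilon\le1$, and set $n=\lceil4m/\varepsilon\rceil$.

*Step 1: a linear program for each $y$.* For $k=1,\dots,n$, let $K_k=\{r\in K:\psi_y(r)\le k/n\}$ and
$$C_k=\{\lambda u(\cdot,r):\lambda\ge0,\ r\in K_k\}\cup\{0\}\subseteq\mathbb R^\Omega.$$
Consider the dual pair
$$\begin{aligned}
L(y)&=\max\Big\{\sum_k|z_k|:\ z_k\in\mathbb R^\Omega_+,\ \sum_kz_k\le F,\ |z_k|\le\tfrac1n,\ z_k\cdot v\ge0\ \ \forall v\in C_k\Big\}\\
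&=\min\Big\{\phi\cdot F+\tfrac1n\sum_k\alpha_k:\ \phi,\alpha\ge0,\ v_k\in C_k,\ \phi(\omega)+\alpha_k\ge1+v_k(\omega)\ \ \forall\omega,k\Big\}.
\end{aligned}$$
In the variables $(\lambda,\lambda r)$, each $C_k$ is a linear image of the cone obtained by homogenizing the inequalities of $K_k$. Since $K$ is bounded and nonempty, the only point of that cone with $\lambda=0$ is the origin. The minimization is therefore a linear program of polynomial size, and the $z_k$ are its multipliers. Both problems are feasible, and both can be solved in polynomial time.

Let $z_k(\omega)$ be the joint probability of state $\omega$ and message $k$, and assign the remaining mass to one extra message. Type $r$ accepts message $k$ if $k/n\ge\psi_y(r)$. The other numbered messages have total mass at most $\psi_y(r)$. This signal therefore guarantees at least
$$L(y)-|y|.\tag{8}$$

*Step 2: a direction of improvement.* I claim that the dual solution yields a vector $\xi\ge0$ with
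$$\xi\cdot y\le1,\qquad1\le L(y)+\tfrac1n+\xi\cdot(y^*-y).\tag{9}$$

Subtract $\min\phi$ from $\phi$ and add it to every $\alpha_k$. This preserves feasibility and the objective, so assume $\min\phi=0$. Put
$$t_k=1-\alpha_k,\qquad\bar t_k=\max\{0,t_1,\dots,t_k\},\qquad p_k=\bar t_k-\bar t_{k-1},$$
with $\bar t_0=0$. Then $\phi\ge t_k+v_k$ in every state.

If $p_k>0$, then $t_k=\bar t_k>0$, and $\min\phi=0$ forces $v_k\neq0$. The solution then supplies $\lambda_k>0$ and $r_k\in K_k$ with $v_k=\lambda_ku(\cdot,r_k)$. Summing over these $k$, define
$$\xi_j=\sum_kp_k\,g_j(r_k)\ge0.$$

If $r_k$ accepts at $q$, then $\phi\cdot q\ge t_k=\bar t_k$. Taking the largest such $k$ shows that
$$\sum_kp_k\mathbf 1\{u(q,r_k)\ge0\}\le\phi\cdot q.$$
Integrate against $G^*$. Since $\sum_kp_k=\bar t_n$ and $R_{G^*}\le\psi_{y^*}$,
$$\bar t_n\le\phi\cdot F+\xi\cdot y^*.$$
On the other hand, $r_k\in K_k$ and summation by parts give
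$$\xi\cdot y\le\sum_kp_k\frac kn=\bar t_n-\frac1n\sum_{k<n}\bar t_k\le\bar t_n-1+\frac1n\sum_k\alpha_k+\frac1n.$$
The middle expression is at most one. Combining the last two displays proves (9).

*Step 3: the iteration.* This step uses the standard projected gradient estimate (Zinkevich 2003). Let $B=[1/n,2]^m$ and $y^\circ=y^*+\mathbf 1/n\in B$. For $y\in B$, (9) gives $0\le\xi_j\le n$.

Round each entry of $\xi-\mathbf 1$ to the nearest multiple of $1/n$, and call the result $w$. Then $\|w\|^2\le mn^2$, and rounding changes the inner product with $y^\circ-y$ by at most $m/n$. Since $\xi\ge0$ and $V=1-|y^\circ|+m/n$, (9) implies
$$V\le L(y)-|y|+\frac{2m+1}n+w\cdot(y^\circ-y).\tag{10}$$

Start at $y^1=\mathbf 1$, and let $y^{i+1}$ be the projection of $y^i+n^{-3}w^i$ onto $B$. Projection does not increase the distance to $y^\circ$, so
$$\|y^{i+1}-y^\circ\|^2\le\|y^i-y^\circ\|^2-2n^{-3}\,w^i\cdot(y^\circ-y^i)+mn^{-4}.$$
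Sum over $4n^4$ iterations and use $\|y^1-y^\circ\|^2\le4m$. The average of $w^i\cdot(y^\circ-y^i)$ is at most $m/n$. By (10), some iterate has
$$L(y^i)-|y^i|\ge V-\frac{3m+1}{n}\ge V-\varepsilon.$$

Return the signal from the iterate that maximizes (8). Every coordinate of every iterate is a multiple of $n^{-4}$ in $[0,2]$. All the linear programs therefore have polynomial encoding length, and the total running time is polynomial in the input length and $1/\varepsilon$. ∎
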